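# A Randomized Interior-Point Algorithm for the Special Weighted Linear Complementarity Problem with a Density-Dependent Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** A randomized interior-point algorithm is given for the special weighted linear complementarity problem. The $m\times n$ constraint matrix is assumed to have full row rank and no zero column, and $Z$ denotes its number of nonzero entries. For any nonnegative weight vector and any strictly feasible starting point, the algorithm finds an $\varepsilon$-solution with high probability in $\tilde O(\sqrt{mn/Z}\,L)$ iterations. Here $L$ is logarithmic in $1/\varepsilon$ and in the range of the weights and of the initial complementarity products. An iteration takes $\tilde O(Z+m^5)$ operations in exact real arithmetic, so for $Z\ge m^5$ the total is $\tilde O(\sqrt{mnZ}\,L)$. In this regime the cost per digit never exceeds the bounds $\tilde O(\sqrt m\,Z)$ and $\tilde O(mn)$ known for linear programming. At intermediate densities it is below both, by a factor of up to $m^{1/4}$.

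**Key words:** interior-point algorithm; weighted linear complementarity problem; kernel function; sparse matrix; random sampling; iteration complexity

## 0 Introduction

Interior-point methods (IPMs) began with Karmarkar's algorithm for linear programming (LP) [1]. Their classical form needs $O(\sqrt n)$ Newton steps per digit of accuracy, where $n$ is the number of variables [2].

Potra [3] introduced the weighted linear complementarity problem (wLCP), in which the products $x_is_i$ must take prescribed values $\omega_i$. The special wLCP has the linear constraints of a primal-dual pair of LPs. It contains LP and weighted centering [4]. Bounds of order $\sqrt n$ with logarithmic dependence on the weights go back to the target-following methods of Jansen et al. [5]. The monotone wLCP was treated by Asadi et al. [6] and by E.-Nagy et al. [7].

Geng, Zhang and Zhu [8] studied the special wLCP with a kernel function of linear growth. Their main theorem states a bound of order $(1+K\sqrt n)\log(1/\varepsilon)$ on the number of full-Newton steps. Here $1+K$ is the largest ratio, in either direction, between $\omega_i$ and the initial product $x_i^0s_i^0$. That statement needs a restriction on the spread of the weights, as Example 1 below shows.

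For LP, sharper results are known. Let the constraint matrix be $m\times n$ with $Z$ nonzero entries, and let $\tilde O$ hide logarithmic factors. Per digit of accuracy, Lee and Sidford need $\tilde O(\sqrt m)$ iterations [9] and $\tilde O(\sqrt m(Z+m^2))$ operations [10]. Van den Brand et al. need $\tilde O(mn+m^3)$ operations [11], later reduced to $\tilde O(mn+m^{2.5})$ [12]. Jiang, Kyng and Zöcklein [13] recently matched the time of $n\times n$ matrix multiplication with logarithmically many iterations, each costing at least $n^2$. Time $\tilde O(Z+\mathrm{poly}(m))$ is known for $p$-norm regression with fixed $1<p\le2$ [14], but this does not cover LP. Thus, for general matrices with $n\gg m$, the best published cost per digit known to us is $\tilde O(\min\{\sqrt m\,Z,\ mn\})$, even when $\omega=0$.

We give a randomized algorithm for the special wLCP that starts from any strictly feasible point. It needs $\tilde O(\sqrt{mn/Z})$ iterations per digit, each costing $\tilde O(Z+m^5)$ exact real operations. When $Z\ge m^5$, an iteration costs about as much as reading the matrix, and the cost per digit is
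$$\tilde O\big(\sqrt{mnZ}\big).$$
For example, with $\sqrt m$ nonzero entries per column this is $\tilde O(nm^{3/4})$, whereas both earlier bounds are $\tilde O(nm)$. Nothing is assumed about the sparsity pattern or the conditioning. To our knowledge the bound is new also for LP. We claim no gain in running time for nearly square matrices, and our steps are not plain Newton steps.

Several tools are borrowed:

- Target following is from [5], and the choice of short target paths was studied by Todd [15].
- The reweighting of violated constraints is Clarkson's [16].
- The sampling probabilities come from the Lewis weight iteration of Cohen and Peng [17], as adapted to general losses by Jambulapati et al. [18].
- Detecting changed slacks by sketches over dyadic time intervals is from [11]. Trees of sketches appear in [19].

The new element is the centering step. It solves a nested sequence of small convex programs, and the increase of their optimal values pays for all slack changes that must be detected. A point with proximity $\gamma$ can therefore be improved with about $Z+m\gamma$ operations on the full matrix. We then move the target so far that $\gamma$ is about $Z/m$.

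Section 1 describes the algorithm, and Section 2 analyzes one step. Section 3 proves the complexity bound. Section 4 gives examples, and Section 5 concludes.

## 1 The Interior-Point Algorithm

The special wLCP asks for $(x,y,s)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^n$ with
$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\omega,\qquad x,s\ge0. \tag{1}$$
Here $\omega\ge0$, operations on vectors are componentwise, and $e$ is the vector of ones. We assume that $n\ge2$, that $A$ has full row rank, and that no column $a_i$ of $A$ is zero. A zero column fixes $s_i=c_i$ and can be removed. Put
$$\Gamma=Z/m\in[1,n].$$

A point is *strictly feasible* if it satisfies the linear equations and $x,s>0$. We are given such a point $(x^0,y^0,s^0)$. An *$\varepsilon$-solution* is a strictly feasible point with $\|xs-\omega\|\le\varepsilon$.

Real arithmetic, comparisons, square roots, logarithms and uniform random numbers have unit cost. We write $\|h\|_M^2=h^TMh$. The letter $C$ denotes absolute constants, which may change from line to line.

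### 1.1 Proximity and targets

For $w>0$, system (1) with $w$ in place of $\omega$ has a unique solution $(x_w,y_w,s_w)$ [2, 5]. With $s(y)=c-A^Ty$, the point $y_w$ minimizes
$$f_w(y)=-b^Ty-\sum_iw_i\log s_i(y).$$
Let $\psi(z)=z-\log(1+z)$. For $s(y)>0$ and $q=s(y)/s_w$, define
$$G_w(y)=\sum_iw_i\psi(q_i-1),\qquad D_w(y)=\sum_iw_i\psi(q_i^{-1}-1).$$
Since $b=Ax_w$, direct substitution gives
$$G_w(y)=f_w(y)-f_w(y_w),\qquad G_w(y)+D_w(y)=\nabla f_w(y)^T(y-y_w). \tag{2}$$
We use two proximity measures,
$$\Phi_w=G_w+\tfrac14D_w,\qquad \delta_w=\sqrt{G_w+D_w}=\big\|\sqrt w\,(q^{1/2}-q^{-1/2})\big\|.$$
They satisfy $\Phi_w\le\delta_w^2\le4\Phi_w$.

**Note 1** The kernel function of [8] is $2\psi(z-1)$. The algorithm never evaluates $\Phi_w$ or $\delta_w$. It only keeps upper bounds on them.

Let
$$\omega'=\max\Big\{\omega,\frac{\varepsilon}{2\sqrt n}e\Big\},\qquad v^0=\sqrt{x^0s^0},\qquad v^1=\sqrt{\omega'},$$
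$$d=\|v^1-v^0\|,\qquad \lambda_0=\min_i\min\{v_i^0,v_i^1\},\qquad W=\max\{\|\omega\|_\infty,\varepsilon\}.$$
The targets are $v(t)^2$ for $0\le t\le1$, where
$$v(t)=(1-t)v^0+tv^1+\frac d{\sqrt n}\min\{t,1-t\}\,e,\qquad \lambda(t)=\lambda_0+\frac d{\sqrt n}\min\{t,1-t\}.$$
Thus $v(t)\ge\lambda(t)e$. For $d>0$, the parameter is updated by
$$t^+=\min\Big\{1,\ t+\frac{\theta\sqrt n\,\lambda(t)}d,\ 2t+\frac{\lambda_0}d\Big\},\qquad \theta=\frac1{128}\sqrt{\frac\Gamma n}. \tag{3}$$

### 1.2 One step

A step receives $y$, $w$, $\lambda$ and $\gamma$ with
$$s(y)>0,\qquad w\ge\lambda^2e,\qquad 0<\gamma\le\Gamma,\qquad \Phi_w(y)\le\lambda^2\gamma. \tag{4}$$
Dividing $w$ and $b$ by $\lambda^2$ leaves $y_w$ unchanged, so we describe and analyze the step for $\lambda=1$. It may fail with probability $\eta\in(0,\frac12)$. In this section and the next, $\tilde O$ hides powers of $\log(n/\eta)$.

Put $u_i=-a_i/s_i(y)$ and $g=\nabla f_w(y)$. Then $s_i(y+h)=s_i(y)(1+u_i^Th)$, and
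$$f_w(y+h)-f_w(y)=g^Th+\sum_iw_i\psi(u_i^Th). \tag{5}$$
Define a convex $C^1$ function $\varphi$ on $\mathbb R$ by $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(z)=(1+z)^{-2}\quad(z>-\tfrac34),\qquad \varphi''(z)=(1-z)^{-2}\quad(z<-\tfrac34).$$
It equals $\psi$ on $[-\frac34,\infty)$ and grows linearly in both directions. Let
$$F(h)=\sum_iw_i\varphi(u_i^Th).$$

We use the parameters
$$C_1=486,\quad C_0=4C_1,\quad \kappa=\frac1{32(2+C_0^2)},\quad \xi=\frac1{C_2n^3},\quad k=\lceil C_3m\log(n/\eta)\rceil,$$
where first $C_2$ and then $C_3$ are chosen as sufficiently large absolute constants.

Lemma 5 below computes a matrix $M\succ0$ and numbers $r_i$ such that, with $\rho_i=w_i/(\gamma\max\{1,r_i\})$,
$$\|u_i\|_{M^{-1}}\le r_i\le2\|u_i\|_{M^{-1}},\qquad C_1^{-1}M\preceq\sum_i\rho_iu_iu_i^T\preceq C_1M. \tag{6}$$
Let $\mathcal E=\{h:\|h\|_M\le C_0\}$. Form a set $R$ by including each index $i$ independently with probability
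$$p_i=\min\{1,\ k(\rho_ir_i^2+m/\Gamma)\}.$$
Define
$$\tilde F(h)=\sum_{i\in R}\frac{w_i}{p_i}\varphi(u_i^Th),$$
$$J(h)=\max\{g^Th+\tilde F(h),\,-2\gamma\}+\kappa\big(\tilde F(h)+\gamma\|h\|_M^2\big). \tag{7}$$
For an index set $S$, let
$$P(S)=\{h\in\mathcal E:\ u_i^Th\ge-\tfrac14\ (i\in R),\quad u_i^Th\ge-\tfrac12\ (i\in S)\}.$$

**Procedure Step$(y,w,\lambda,\gamma)$**

1. Compute $g$, $M$, $r$ and $R$. Set $S:=\emptyset$ and $\pi:=e$.
2. For $j=1,\dots,T$, where $T=\lceil3m\log n\rceil+1$, perform the following round.
   - (a) Draw $3mk$ indices independently with probabilities proportional to $\pi$. Call the resulting set $Q$.
   - (b) Minimize $J$ over $P(S\cup Q)$ to within $\kappa\gamma\xi^2$ by Lemma 2, obtaining $\hat h_j$. Add to $S$ the indices of $Q$ whose constraints the oracle returned during this run.
   - (c) Find $V=\{i:u_i^T\hat h_j<-\frac12\}$ as in Lemma 10.
   - (d) If $u_i^T\hat h_j\ge-\frac23$ for all $i\in V$, return $y+\hat h_j$. Otherwise double $\pi_i$ for every $i\in V$.

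**Note 2** The truncation at $-2\gamma$ in (7) confines the optimal values of all rounds to an interval of length $2\gamma$. The gap between the thresholds $-\frac14$ and $-\frac12$ allows $V$ to be found from rough approximations of the slacks.

We write Center$(w,\lambda,\gamma_0,\gamma_1)$ for the following loop. Start with $\gamma:=\gamma_0$. While $\gamma>\gamma_1$, set $y:=\mathrm{Step}(y,w,\lambda,\gamma)$ and then $\gamma:=7\gamma/8$.

**Algorithm 1**

1. Set $y:=y^0$ and $t:=0$. If $d=0$, set $t:=1$.
2. While $t<1$, replace $t$ by $t^+$ from (3) and run Center$(v(t)^2,\lambda(t),\Gamma,2^{-10})$.
3. Run Center$\big(\omega',\lambda_0,2^{-10},\varepsilon^2/(576n^2W\lambda_0^2)\big)$.
4. Compute $x$ by Lemma 12, and return $(x,y,s(y))$.

An *iteration* is one call of Step.

## 2 Analysis of the Algorithm

We begin with two known results.

**Lemma 1** Each of the following holds with probability at least $1-\eta$.

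(a) [20] Let $z$ be a fixed vector. Let $\Xi$ have $l=\lceil C\log(1/\eta)\rceil$ rows and independent uniform entries $\pm l^{-1/2}$. Then $\frac12\|z\|^2\le\|\Xi z\|^2\le2\|z\|^2$.

(b) [21, 22] Let $B\in\mathbb R^{n\times m}$ be fixed. A random sparse sign matrix $\Pi$, with $\tilde O(m)$ rows and with unit columns having $\tilde O(1)$ nonzero entries each, satisfies $\frac12B^TB\preceq(\Pi B)^T\Pi B\preceq2B^TB$.

If $B$ has $Z$ nonzero entries, then $(\Pi B)^T\Pi B$ can be formed in $\tilde O(Z+m^3)$ operations.

**Lemma 2** (Vaidya [23]; see also [24, Section 2.3]) Let a closed convex set $P\subset\mathbb R^m$ contain a ball of radius $r_{\rm in}$ and lie in a known ball of radius $r_{\rm out}$. Let $J$ be convex on $\mathbb R^m$, and let $\alpha\in(0,1)$. Suppose an oracle either separates a given point from $P$, or confirms membership and returns the value and a subgradient of $J$. Then a deterministic algorithm finds a confirmed point with value at most
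$$\min_PJ+\alpha\big(\max_PJ-\min_PJ\big).$$
It makes $O(m\log(2mr_{\rm out}/(\alpha r_{\rm in})))$ oracle calls and uses $O(m^3)$ further operations per call.

Below, "with high probability" means with failure probability at most $\eta/10$. Union bounds over polynomially many events affect only the hidden logarithms.

The next lemma measures the effect of moving the target.

**Lemma 3** Let $w=v^2$ and $w'=v'^2$, where $v,v'>0$ and $v'\le4v$. If $\delta_w(y)\le\min_iv_i$, then
$$\delta_{w'}(y)\le16\|v'-v\|+4\delta_w(y).$$

**Proof** Write $a(z)=|z^{1/2}-z^{-1/2}|$. Put $\tau=s_w/s_{w'}$ and $\zeta=v'\tau^{1/2}-v\tau^{-1/2}$. The relation $(x_w-x_{w'})^T(s_w-s_{w'})=0$ reads
$$\sum_i(w_i'\tau_i+w_i/\tau_i)=\sum_i(w_i+w_i').$$
Hence $\|\zeta\|=\|v-v'\|$. We also have
$$v'a(\tau)=|\zeta+(v-v')\tau^{-1/2}|,\qquad v\,a(\tau)=|\zeta+(v-v')\tau^{1/2}|.$$
Use the first identity where $\tau_i\ge1$. Elsewhere use the second, together with $v'\le4v$. This gives $\|v'a(\tau)\|\le8\|v-v'\|$.

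Let $q=s(y)/s_w$. By assumption $a(q_i)\le1$, so $q_i^{\pm1/2}\le2$. For $\tau_i\ge1$, the identity
$$(q\tau)^{1/2}-(q\tau)^{-1/2}=q^{1/2}(\tau^{1/2}-\tau^{-1/2})+\tau^{-1/2}(q^{1/2}-q^{-1/2})$$
gives $a(q_i\tau_i)\le2a(\tau_i)+a(q_i)$. Inverting both $q_i$ and $\tau_i$ gives the same bound for $\tau_i<1$. Since $\delta_{w'}(y)=\|v'a(q\tau)\|$, the claim follows. ∎

We measure the movement of the slacks on a logarithmic scale. Let
$$\Theta(z)=\operatorname{sign}(z)\log(1+|z|),\qquad \nu(z,z')=\min\{1,|\Theta(z)-\Theta(z')|^2\},$$
$$N(h,h')=\sum_i\nu(u_i^Th,u_i^Th').$$
The function $\sqrt N$ satisfies the triangle inequality.

**Lemma 4** We have $\varphi''\le16$ and $|\varphi'(z)|\le4\min\{1,|z|\}$. Moreover,
$$\varphi(z')-\varphi(z)-\varphi'(z)(z'-z)\ge\tfrac16\nu(z,z'), \tag{8}$$
$$\min\Big\{1,\frac{|z'-z|^2}{(1+|z|)^2}\Big\}\le9\nu(z,z'). \tag{9}$$

**Proof** The first two bounds follow from the definition of $\varphi$. Note that $\varphi'(z)=z/(1+z)$ for $z\ge-\frac34$, and $|\varphi'(z)|=3+\frac47-(1+|z|)^{-1}$ otherwise.

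Since $\Theta'=\exp(-|\Theta|)$, the derivative $\Theta'$ varies by a factor below 3 on any interval where $\Theta$ changes by at most 1. This proves (9).

For (8), choose $z''$ between $z$ and $z'$ with $|\Theta(z'')-\Theta(z)|^2=\nu(z,z')$. Let $I$ be the interval between $z$ and $z''$. Because $\varphi''\ge\Theta'^2$, the left side of (8) is at least
$$\int_I|z''-\tau|\,\Theta'(\tau)^2\,d\tau\ \ge\ \frac13\int_I|\Theta(z'')-\Theta(\tau)|\,\Theta'(\tau)\,d\tau=\frac16\nu(z,z').\qquad∎$$

In the rest of this section, (4) holds with $\lambda=1$. Put $h^*=y_w-y$ and $h^\circ=h^*/4$.

**Lemma 5** With high probability, $M$ and $r$ satisfying (6) can be found in $\tilde O(Z+m^3)$ operations. Condition (6) implies the following.

(a) $\sum_i\rho_ir_i^2\le4C_1m$, and $r_i\le4C_1n$ for all $i$.

(b) $\sum_iw_iu_iu_i^T\preceq4C_1^2n\gamma M$, and $\|g\|_{M^{-1}}\le16C_1n\gamma$.

(c) $F(h^\circ)\le\gamma$, and $h^\circ\in P(S)$ for every $S$.

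**Proof** For $\rho>0$ let $M(\rho)=\sum_i\rho_iu_iu_i^T$, and define
$$\mathcal T(\rho)_i=\frac{w_i}{\gamma\max\{1,\|u_i\|_{M(\rho)^{-1}}\}}.$$
This map contracts the distance $\|\log\rho-\log\rho'\|_\infty$ by the factor $\frac12$.

Start from $\rho^0=w/\gamma$. Given $\rho^l$, Lemma 1(b) provides a matrix $M$ within a factor 2 of $M(\rho^l)$. Lemma 1(a), applied with a Cholesky factor of $M^{-1}$, provides numbers $r_i$ satisfying the first part of (6). Both computations cost $\tilde O(Z+m^3)$. Set $\rho_i^{l+1}=w_i/(\gamma\max\{1,r_i\})$. This vector is within distance $\log3$ of $\mathcal T(\rho^l)$.

The distances $d_l$ between $\rho^{l+1}$ and $\rho^l$ therefore satisfy $d_l\le\frac12d_{l-1}+2\log3$. Also $d_0\le\log(3\sqrt n)$, because $\|u_i\|^2_{M(\rho^0)^{-1}}\le\gamma/w_i\le n$. After $O(\log n)$ repetitions, $d_l\le5\log3$. Then (6) holds with $C_1=2\cdot3^5$.

(a) Taking traces in (6) gives the first bound. From $\rho_iu_iu_i^T\preceq C_1M$ we get $\rho_ir_i^2\le4C_1$. If $r_i>1$, then $\rho_ir_i^2=w_ir_i/\gamma\ge r_i/n$, which gives the second bound.

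(b) The first bound follows from $w_i=\gamma\rho_i\max\{1,r_i\}$. Now let $\|h\|_M=1/(8C_1n)$. Then $|u_i^Th|\le\frac12$ for all $i$, and $F(h)\le8\sum_iw_i(u_i^Th)^2\le\gamma$. By (2) and (5), $g^Th+F(h)\ge-\gamma$. So $g^Th\ge-2\gamma$ for every such $h$, which bounds $g$.

(c) Let $z_i=u_i^Th^*>-1$. Then $\sum_iw_i\psi(z_i)=D_w(y)\le4\gamma$. Hence $u_i^Th^\circ>-\frac14$, and $F(h^\circ)\le\gamma$ by convexity.

It remains to show that $h^\circ\in\mathcal E$. We may assume $\mu=\|h^*\|_M\ge1$. The function $\psi(z)/z^2$ decreases on $(-1,\infty)$, the function $\psi(z)/z$ increases for $z>0$, and $\psi(1)>\frac14$. Thus $\psi(z)\ge z^2/(4\max\{1,|z|\})$. Since $|z_i|\le\mu r_i$,
$$16\gamma\ \ge\ \sum_i\frac{w_iz_i^2}{\mu\max\{1,r_i\}}=\frac\gamma\mu\sum_i\rho_iz_i^2\ \ge\ \frac{\gamma\mu}{C_1}.$$
Therefore $\|h^\circ\|_M=\mu/4\le C_0$. ∎

Let $\tilde D(h',h)=\tilde F(h')-\tilde F(h)-\nabla\tilde F(h)^T(h'-h)$.

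**Lemma 6** With high probability, the set $R$ has all of the following properties.

(a) The vectors $u_i$ with $i\in R$ have $\tilde O(m^3)$ nonzero entries in total.

(b) For all $h\in\mathcal E$, $\|\nabla\tilde F(h)-\nabla F(h)\|_{M^{-1}}\le\gamma/(64C_0)$. Consequently $|\tilde F(h)-F(h)|\le\gamma/64$.

(c) For all $h,h'\in\mathcal E$, $N(h,h')\le C(\tilde D(h',h)+\Gamma/m+1)$.

(d) For every $h\in P(\emptyset)$, at most $\Gamma/m$ indices satisfy $u_i^Th<-\frac14$.

**Proof** (a) Each $u_i$ has at most $m$ nonzero entries. By Lemma 5(a), the expected total is at most $k(4C_1m^2+mZ/\Gamma)=O(km^2)$. Apply Chernoff's inequality.

For (b) and (c), fix a $\xi$-net of $\mathcal E$ in the norm $\|\cdot\|_M$, of size $\exp(O(m\log n))$. Note that $p_i\ge1/n$, and that indices with $p_i=1$ contribute no randomness.

(b) Fix $h\in\mathcal E$ and $h'$ with $\|h'\|_M=1$. By Lemma 4,
$$w_i|\varphi'(u_i^Th)|\le4C_0w_i\min\{1,r_i\}=4C_0\gamma\rho_ir_i.$$
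The sum $\nabla\tilde F(h)^Th'$ has mean $\nabla F(h)^Th'$. For $p_i<1$ we have $p_i\ge k\rho_ir_i^2$, so each random term has absolute value at most $4C_0\gamma/k$. The variance is at most
$$\sum_i\frac{16C_0^2\gamma^2\rho_i^2r_i^2(u_i^Th')^2}{k\rho_ir_i^2}\le\frac{16C_0^2C_1\gamma^2}k.$$
By Bernstein's inequality, the deviation exceeds $\gamma/(256C_0)$ with probability at most $2\exp(-k/C)$.

Take a union bound over $h$ in the net and $h'$ in a $\frac12$-net of the unit sphere. The gradient error is then at most $\gamma/(128C_0)$ on the net. By Lemmas 4 and 5(b), both gradients are $Cn^2\gamma$-Lipschitz from $\|\cdot\|_M$ to $\|\cdot\|_{M^{-1}}$. The choice of $\xi$ now gives the claim on all of $\mathcal E$. The bound on the values follows by integration from $0$.

(c) Let $\tilde N(h,h')=\sum_{i\in R}\nu(u_i^Th,u_i^Th')/p_i$. For a fixed pair, its mean is $N=N(h,h')$. Its random terms are at most $\Gamma/(km)$, and its variance is at most $N\Gamma/(km)$. If $N\ge\Gamma/m$, Bernstein's inequality gives $\tilde N\ge N/2$ except with probability $\exp(-k/C)$. Thus $N\le2\tilde N+\Gamma/m$ for all pairs of net points.

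Both $\sqrt N$ and $\sqrt{\tilde N}$ satisfy the triangle inequality. By Lemma 5(a), both are at most 1 for points at distance at most $\xi$. Hence $N\le C(\tilde N+\Gamma/m+1)$ on $\mathcal E\times\mathcal E$. Finally, (8) and $w\ge e$ give $\tilde N(h,h')\le6\tilde D(h',h)$.

(d) As $h$ ranges over $\mathbb R^m$, there are at most $(n+1)^m$ different sets $\{i:u_i^Th<-\frac14\}$, by Sauer's lemma. A fixed set with more than $\Gamma/m$ elements misses $R$ with probability at most $\exp(-k)$. A union bound finishes the proof. ∎

We can now check that Lemma 2 applies in the procedure. Every $P(S)$ lies in $\mathcal E$ and contains the ball $\|h\|_M\le1/(16C_1n)$. By Lemmas 5(b) and 6(b), $-2\gamma\le J\le Cn\gamma$ on $\mathcal E$. After a change of variables by a Cholesky factor of $M$, one choice of parameters therefore gives accuracy $\kappa\gamma\xi^2$ for every $S$, with $\tilde O(m)$ oracle calls. At an infeasible point, the oracle returns one violated defining inequality or a tangent halfspace of $\mathcal E$.

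The next lemma adapts the technique of [11, 19]. It keeps track of all $n$ slacks without recomputing them in every round.

**Lemma 7** Let points $\hat h_0=0,\hat h_1,\dots,\hat h_{T'}$, with $T'\le T$, arrive one at a time. They may depend on earlier outputs. With high probability, one can maintain a vector $\bar z$ such that, after $\hat h_j$ has been processed,
$$|\bar z_i-u_i^T\hat h_j|\le\tfrac1{16}(1+|\bar z_i|)\qquad\text{for all }i. \tag{10}$$
Suppose that $E_0\le\dots\le E_{T'}$ and $\Delta\ge1$ satisfy
$$N(\hat h_j,\hat h_{j'})\le E_{j'}-E_j+\Delta\qquad(j\le j').$$
Then the total cost is $\tilde O(Z+m(E_{T'}-E_0)+mT\Delta)$.

**Proof** *The update rule.* Let $\beta=1/(32(1+\log_2T))$, and start with $\bar z=0$. At time $j$, for every $l\ge0$ such that $2^l$ divides $j$, consider the vector $\zeta$ with entries
$$\zeta_i=\frac{u_i^T(\hat h_j-\hat h_{j-2^l})}{1+|\bar z_i|}.$$
Flag the indices with $|\zeta_i|\ge\beta$. After all $l$ have been treated, reset $\bar z_i:=u_i^T\hat h_j$ for the flagged indices.

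The time since the last reset of $i$ splits into at most $2(1+\log_2T)$ dyadic intervals. Each of them was tested with the present value of $\bar z_i$ and raised no flag. This proves (10).

*Finding the flags.* Divide the indices into consecutive blocks, so that the vectors $u_i$ of each block have at most $2m$ nonzero entries in total, and at least $m$ except in the last block. There are at most $Z/m+1$ blocks. Build a balanced binary tree with the blocks as leaves.

Take $\Xi$ from Lemma 1(a), with columns $\Xi_i$. At the node with index set $I$, store the matrix
$$\sum_{i\in I}\frac{\Xi_iu_i^T}{1+|\bar z_i|}.$$
Building the tree costs $\tilde O(Z)$. Resetting one index costs $\tilde O(m)$, and so does estimating $\|\zeta_I\|^2$ within a factor 2.

Search from the root, and expand a node only if its estimate is at least $\beta^2/2$. At such a leaf, compute the entries of $\zeta$ exactly in $O(m)$ operations. If all estimates are valid, this finds exactly the flagged indices.

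The update rule does not involve $\Xi$. Hence the vectors $\zeta$ arising in an error-free execution are independent of $\Xi$. By a union bound, all estimates for these vectors are valid with high probability. On that event, the actual execution agrees with the error-free one by induction.

*The cost.* An expanded node has $\|\zeta_I\|^2\ge\beta^2/4$, and nodes of equal depth are disjoint. Put $Y=\sum_i\min\{1,\zeta_i^2\}$. Then at most $4Y/\beta^2$ nodes of each depth are expanded, and at most $Y/\beta^2$ indices are flagged. One test, including its resets, therefore costs $\tilde O(m(1+Y))$.

By (10) at time $j-1$, we have $1+|u_i^T\hat h_{j-1}|\le\frac{17}{16}(1+|\bar z_i|)$. Insert $\hat h_{j-1}$ in the numerator of $\zeta_i$ and apply (9). This gives
$$Y\le C\big(N(\hat h_{j-2^l},\hat h_{j-1})+N(\hat h_{j-1},\hat h_j)\big)\le C(E_j-E_{j-2^l}+2\Delta).$$
For fixed $l$, the differences of the $E_j$ telescope. There are $O(\log T)$ values of $l$ and at most $2T$ tests, so the stated cost follows. ∎

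We now assume (6) and the conclusions of Lemma 6, and analyze the rounds with exact sets $V$. Let $S_j$ be the set $S$ after round $j$. Let $h_j$ be the exact minimizer of $J$ on $P(S_j)$, and put $J_j=J(h_j)$. Also put $h_0=\hat h_0=0$ and $J_0=-2\gamma$.

**Lemma 8**

(a) $\|\hat h_j-h_j\|_M\le\xi$.

(b) $-2\gamma=J_0\le J_1\le\dots\le0$, and for $j\le j'$,
$$N(\hat h_j,\hat h_{j'})\le C(J_{j'}-J_j+\Gamma/m+1).$$

(c) With high probability, Step returns within $T$ rounds.

**Proof** The function $J$ is the sum of a convex function and $\kappa(\tilde F+\gamma\|\cdot\|_M^2)$. Hence, if $\bar h$ minimizes $J$ on a convex set, every $h$ in that set satisfies
$$J(h)-J(\bar h)\ge\kappa\tilde D(h,\bar h)+\kappa\gamma\|h-\bar h\|_M^2. \tag{11}$$

(a) Every oracle answer in round $j$ is also valid for $P(S_j)$. Indeed, the confirmed points belong to $P(S_j)$, and the returned halfspaces contain it. The same run is therefore a valid run on $P(S_j)$, so $J(\hat h_j)\le J_j+\kappa\gamma\xi^2$. Now apply (11).

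(b) The sets $P(S_j)$ decrease and contain $0$. Since $J\ge-2\gamma$ and $J(0)=0$, the chain of inequalities follows. Furthermore,
$$\kappa\tilde D(h_{j'},h_j)\le J_{j'}-J_j.$$
For $j\ge1$ this follows from (11). For $j=0$ it follows from $\tilde D(h,0)=\tilde F(h)$ and (7). Combine it with Lemma 6(c), the bound $N(\hat h_j,h_j)\le1$, and the triangle inequality for $\sqrt N$.

(c) We follow Clarkson's argument [16]. Let $h^\sharp$ minimize $J$ on $P(\{1,\dots,n\})$. The convex set $\{h\in P(\emptyset):J(h)<J(h^\sharp)\}$ and the $n$ halfspaces $u_i^Th\ge-\frac12$ have no common point, while all the halfspaces contain $0$. By Helly's theorem, there is a set $H$ of at most $m$ indices such that $h^\sharp$ minimizes $J$ on $P(H)$.

Suppose $V\cap H=\emptyset$ in round $j$. Then $\hat h_j\in P(H)$ and $J(\hat h_j)\le J(h^\sharp)+\kappa\gamma\xi^2$. By (11), $\|\hat h_j-h^\sharp\|_M\le\xi$. Hence $u_i^T\hat h_j\ge-\frac12-r_i\xi\ge-\frac23$ for all $i$, and Step returns. Every unsuccessful round therefore doubles $\pi_i$ for some $i\in H$.

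There are at most $(n+1)^m$ sets of the form $\{i:u_i^Th<-\frac12\}$. A fixed one that carries more than a fraction $1/(3m)$ of the weight $\pi$ misses $Q$ with probability at most $\exp(-k)$. The set $V$ misses $Q$. So, with high probability, each round multiplies $\sum_i\pi_i$ by at most $1+1/(3m)$. After $j$ unsuccessful rounds,
$$2^{j/m}\le\sum_i\pi_i\le n\exp\big(j/(3m)\big).$$
This forces $j<3m\log n$. ∎

**Lemma 9** The point $y^+$ returned by Step satisfies $s(y^+)>0$ and $\Phi_w(y^+)\le7\gamma/8$.

**Proof** Let $j$ be the last round. The stopping test gives $s(y^+)\ge s(y)/3$. By Lemma 8(a), $u_i^Th_j\ge-\frac34$ for all $i$. Hence (2), (5) and Lemma 6(b) give
$$g^Th_j+\tilde F(h_j)\ge-G_w(y)-\gamma/64>-2\gamma.$$
The truncation in (7) is thus inactive near $h_j$.

Let $\Omega=\tilde F+\gamma\|\cdot\|_M^2$, which is convex and nonnegative. By Lemmas 5(c) and 6(b), $h^\circ\in P(S_j)$ and $\Omega(h^\circ)\le(2+C_0^2)\gamma$. The optimality of $h_j$ yields
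$$(g+\nabla\tilde F(h_j))^T(h_j-h^\circ)\le\kappa\nabla\Omega(h_j)^T(h^\circ-h_j)\le\kappa\,\Omega(h^\circ)\le\frac\gamma{32}.$$
By Lemma 6(b), replacing $\tilde F$ by $F$ adds at most $\gamma/32$ to the left side. By Lemma 5(b), then replacing $h_j$ by $\hat h_j$ adds at most $Cn\gamma\xi\le\gamma/16$.

We have $g+\nabla F(\hat h_j)=\nabla f_w(y^+)$ and $y+h^\circ=\frac34y+\frac14y_w$. Therefore
$$\tfrac34\nabla f_w(y^+)^T(y^+-y)+\tfrac14\nabla f_w(y^+)^T(y^+-y_w)\le\frac\gamma8.$$
By convexity, the first inner product is at least $G_w(y^+)-G_w(y)$. By (2), the second equals $G_w(y^+)+D_w(y^+)$. Hence
$$\Phi_w(y^+)\le\tfrac34G_w(y)+\tfrac18\gamma\le\tfrac78\gamma.\qquad∎$$

**Lemma 10** Under (4), with probability at least $1-\eta$, Step uses $\tilde O(Z+m^5)$ operations and returns $y^+$ with $s(y^+)>0$ and $\Phi_w(y^+)\le\frac78\lambda^2\gamma$.

**Proof** By Lemmas 5, 6, 8 and 9, it remains to implement part (c) of each round and to count operations. The preparation costs $\tilde O(Z+m^3)$.

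Apply Lemma 7 to the points $\hat h_j$, and keep a list of the indices with $\bar z_i<-\frac38$. By (10),
$$\bar z_i\ge-\tfrac38\ \Longrightarrow\ u_i^T\hat h_j\ge-\tfrac{59}{128}>-\tfrac12,$$
$$\bar z_i<-\tfrac38\ \Longrightarrow\ u_i^T\hat h_j<-\tfrac{37}{128}<-\tfrac14.$$
So the list contains $V$, and by Lemma 6(d) it has at most $\Gamma/m$ members. Checking them exactly gives $V$, at a cost of $O(T\Gamma)=\tilde O(Z)$ over all rounds.

By Lemma 8(b), Lemma 7 applies with $E_j=CJ_j$ and $\Delta=C(\Gamma/m+1)$. Its cost is
$$\tilde O(Z+m\gamma+T\Gamma+mT)=\tilde O(Z+m^2),$$
because $m\gamma\le m\Gamma=Z$.

A tree of partial sums of $\pi$ supports each draw and each doubling in $\tilde O(1)$ operations. Every round adds $\tilde O(m)$ indices to $S$, so $|S\cup Q|=\tilde O(m^2)$. By Lemma 6(a), an oracle call then costs $\tilde O(m^3)$. There are $\tilde O(m)$ calls in each of $\tilde O(m)$ rounds, which gives $\tilde O(m^5)$ operations. ∎

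## 3 Iteration Complexity Bound

Define
$$L_1=\log\Big(1+\frac d{\sqrt n\,\lambda_0}\Big),\qquad L_2=\log\Big(2+\frac{\|\omega\|_\infty}\varepsilon\Big),\qquad L=1+L_1+L_2. \tag{12}$$
We first count the targets.

**Lemma 11** Rule (3) reaches $t=1$ after $O(\log n+L_1/\theta)$ updates. Moreover, if $\Phi_{v(t)^2}(y)\le2^{-10}\lambda(t)^2$, then $\Phi_{v(t^+)^2}(y)\le\Gamma\lambda(t^+)^2$.

**Proof** The third term in (3) can be the minimum only if
$$t+\lambda_0/d\le\theta(\sqrt n\,\lambda_0/d+t),$$
which implies $t+\lambda_0/d\le\sqrt n\,\lambda_0/d$. Such an update doubles $t+\lambda_0/d$, so there are $O(\log n)$ of them.

An update given by the second term multiplies $\lambda(t)$ by $1+\theta$ inside $[0,\frac12]$, and by $1-\theta$ inside $[\frac12,1]$. At most one update crosses $\frac12$. The function $\lambda$ is monotone on each half, and $\lambda_0\le\lambda(t)\le\lambda_0+d/\sqrt n$. The count follows.

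The path $v$ is $2d$-Lipschitz, so
$$\|v(t^+)-v(t)\|\le2\theta\sqrt n\,\lambda(t)=\sqrt\Gamma\,\lambda(t)/64.$$
Each $v_i$ is concave and positive. With $t'=\min\{t^+,2t\}$, this gives $v(t')\le2v(t)$. Since $t^+-t'\le\lambda_0/d$, we obtain $v(t^+)\le2v(t)+2\lambda_0e\le4v(t)$.

The hypothesis gives $\delta_{v(t)^2}(y)\le\lambda(t)/16$. Lemma 3 now yields
$$\delta_{v(t^+)^2}(y)\le\tfrac14\sqrt\Gamma\,\lambda(t)+\tfrac14\lambda(t)\le\sqrt\Gamma\,\lambda(t^+),$$
where we used $\Gamma\ge1$ and $\lambda(t^+)\ge(1-\theta)\lambda(t)$. ∎

Next we recover a primal point that satisfies $Ax=b$ exactly.

**Lemma 12** Suppose $\delta_{\omega'}(y)\le\varepsilon/(12n\sqrt W)$. Then, with probability at least $1-\eta$, $\tilde O(Z+m^3)$ operations give $x$ such that $(x,y,s(y))$ is an $\varepsilon$-solution.

**Proof** Write $s=s(y)$, $v=v^1$, $q=s/s_{\omega'}$ and $B=\operatorname{diag}(v/s)A^T$. Take $\Pi$ from Lemma 1(b), and compute
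$$M=(\Pi B)^T\Pi B,\qquad \bar b=b-A(\omega'/s),\qquad z=\Pi^T\Pi BM^{-1}\bar b,\qquad x=\frac{v(v+z)}s.$$
Then $B^Tz=\bar b$, so $Ax=b$.

We have $\min_iv_i\ge(\varepsilon/(2\sqrt n))^{1/2}\ge\delta_{\omega'}(y)$. As in Lemma 3, this gives $q^{1/2}\le2e$, and hence $\|v(q-e)\|\le2\delta_{\omega'}(y)$. Since $\bar b=B^T(v(q-e))$ and $\|\Pi\|\le\sqrt n$,
$$\|z\|\le\sqrt n\,\|\bar b\|_{M^{-1}}\le\sqrt{2n}\,\|v(q-e)\|\le\frac\varepsilon{4\sqrt{nW}}<\min_iv_i.$$
Thus $x>0$, and
$$\|xs-\omega\|\le\|vz\|+\|\omega'-\omega\|\le\varepsilon/4+\varepsilon/2.\qquad∎$$

**Theorem 1** Let $A\in\mathbb R^{m\times n}$, $n\ge2$, have full row rank, no zero column and $Z$ nonzero entries. Let $\omega\ge0$, $\varepsilon>0$ and $\eta_0\in(0,\frac12)$, and let a strictly feasible point be given. With probability at least $1-\eta_0$, Algorithm 1 returns an $\varepsilon$-solution of (1) after
$$O\left(\sqrt{\frac{mn}Z}\;L_1\log n+\log^2n+L_2\right)$$
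iterations, each using $\tilde O(Z+m^5)$ exact real operations. Here $L_1$, $L_2$ and $L$ are given by (12), and $\tilde O$ hides a fixed power of $\log(nL/\eta_0)$.

In particular, if $Z\ge m^5$, the total number of operations is
$$\tilde O\big(\sqrt{mnZ}\;L_1+Z\,L_2\big).$$

**Proof** Each target takes $O(\log n)$ iterations, and $1/\theta=128\sqrt{mn/Z}$. Since $\lambda_0^2\le W$, line 3 of Algorithm 1 takes $O(\log n+L_2)$ iterations. Lemma 11 now gives the iteration count.

This count does not depend on the random choices. Call it $N_{\rm it}$, and take $\eta=\eta_0/(N_{\rm it}+1)$. Initially $\Phi_{v(0)^2}(y^0)=0$. By induction with Lemmas 10 and 11, condition (4) holds at every call of Step, as long as no earlier call has failed. After line 3,
$$\delta_{\omega'}(y)^2\le4\Phi_{\omega'}(y)\le\frac{\varepsilon^2}{144n^2W},$$
so Lemma 12 applies. A union bound gives the success probability, and Lemmas 10 and 12 give the costs. ∎

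**Corollary 1** Under the assumptions of Theorem 1, the following hold with probability at least $1-\eta_0$.

(a) Let $\omega>0$ and $\varepsilon\le2\sqrt n\min_i\omega_i$. Let $K$ be as in the Introduction, and let $\chi$ be the ratio of the largest to the smallest entry of $\min\{x^0s^0,\omega\}$. Then the number of iterations is
$$\tilde O\big(\sqrt{mn/Z}\,\log(1+K\sqrt\chi)+L_2\big).$$

(b) If $d\le\lambda_0\sqrt{Z/m}$, the whole computation takes $\tilde O((Z+m^5)L_2)$ operations.

(c) Let $\omega=0$, $x^0s^0=e$, $Z\ge m^5$ and $\varepsilon\le1$. Then a feasible primal-dual LP pair with duality gap at most $\varepsilon$ is found in $\tilde O(\sqrt{mnZ}\log(n/\varepsilon))$ operations.

**Proof** For (a), note that $\omega'=\omega$ and $|v_i^0-v_i^1|\le K\min\{v_i^0,v_i^1\}\le K\sqrt\chi\,\lambda_0$. For (b), use $L_1\le d/(\sqrt n\,\lambda_0)$. For (c), apply the theorem with accuracy $\varepsilon/\sqrt n$, for which $L=O(\log(n/\varepsilon))$. ∎

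## 4 Examples

The examples are analytical. No computational experiments are reported.

**Example 1** Corollary 1(a) depends logarithmically on the spread $\chi$, while Theorem 1 of [8] contains no such term. However, the analysis in [8] treats the scaled directions $d_x$ and $d_s$ as orthogonal. They are orthogonal only in the inner product weighted by the current target, and the algorithm of [8] can fail when the weights are far apart.

Take
$$A=(1,\,-1),\qquad x^0=s^0=c=(1,\tau)^T,\qquad y^0=0,\qquad b=1-\tau,\qquad \omega=x^0s^0/2.$$
Then $K=1$, and the first update parameter in [8] is $\bar\theta\approx0.0161$ for every $\tau$. The first nonzero direction satisfies $A\Delta x=0$, $\Delta s=-A^T\Delta y$ and
$$\frac{\Delta x}{x^0}+\frac{\Delta s}{s^0}=-\sigma e,\qquad \sigma=2\Big(\sqrt{1-\bar\theta/2}-(1-\bar\theta/2)\Big)\approx0.0080.$$
Solving gives $\Delta x_2=-\sigma(1+\tau)/2$ and $\Delta s_2=\sigma(1-\tau)/2$. For $\tau=10^{-3}$, the new point has $x_2<0<s_2$, so the next scaling vector is undefined.

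**Example 2** Let the columns of $A$ have $m^\alpha$ nonzero entries on average, and let $Z=nm^\alpha\ge m^5$. Up to logarithms, each cost per digit in Table 1 has the form $nm^\beta$. The first two rows concern LP only and use their own starting assumptions.

**Table 1** The exponent $\beta$ for different densities

| Method | General $\alpha$ | $\alpha=0$ | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha=3/4$ | $\alpha=1$ |
|---|---|---|---|---|---|---|
| Lee and Sidford [10] | $\alpha+1/2$ | 1/2 | 3/4 | 1 | 5/4 | 3/2 |
| van den Brand et al. [11, 12] | 1 | 1 | 1 | 1 | 1 | 1 |
| Theorem 1 | $(1+\alpha)/2$ | 1/2 | 5/8 | 3/4 | 7/8 | 1 |

The gain over the better of the two earlier bounds is $m^{\min\{\alpha,1-\alpha\}/2}$. It is polynomial in $m$ for every fixed $0<\alpha<1$.

## 5 Conclusion

From a strictly feasible point, the special wLCP can be solved to accuracy $\varepsilon$ with high probability in $\tilde O(\sqrt{mn/Z}\,L)$ iterations, each of cost $\tilde O(Z+m^5)$. The factor $\sqrt n$ of full-Newton step methods is thus replaced by the inverse square root of the density of $A$. For $Z\ge m^5$ and intermediate densities, this also lowers the best published cost per digit known to us for LP. The analysis assumes exact arithmetic. Reducing the term $m^5$ and bounding the working precision are left open.
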